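\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mb}[1]{\mathrm{#1}\mbox{-}\mathrm{Med}\mbox{-}\mathrm{bias}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\wt}{\widehat{\theta}}

\title{The Cost of Multivariate Median Unbiasedness\\ in High and Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Kuchibhotla showed that a confidence region in $\RR^d$ with small miscoverage yields an estimator with small orthant median bias. They suggested that this extends to other cones and to infinite dimensions. We study how far it extends and what it costs in accuracy. In the Gaussian sequence model over an ellipsoid of large effective dimension, we find the smallest high-probability error, with the asymptotically exact constant, under a bound on the Tukey median bias and under vanishing orthant median bias. On a Sobolev ellipsoid of smoothness $s>1/2$, any fixed bound $\delta\in(0,1/2)$ on either bias costs exactly half a derivative in the rate. For $s\le1/2$, shrinking honest confidence balls exist, but every sequence of $\ell_2$-valued estimators has the largest possible bias at some fixed parameter, for every sample size. For the Tukey median bias, such a failure occurs in every infinite-dimensional separable Banach space. For bounded regions in $\RR^d$, the extension holds for all closed cones at once, and we give the worst-case optimal conversion of a confidence ball into an estimator.
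\end{abstract}

\section{Introduction}
Confidence intervals and median unbiased estimators can be built from each other. The HulC of \citet{KBW21} takes the range of a few independent estimators with small median bias. Conversely, a random endpoint of a high-confidence interval is nearly median unbiased. Hence honest (that is, uniformly valid) inference for a scalar is possible exactly when some estimator has median bias tending to zero uniformly \citep{KBW23}. \citet{JK23} defined rectilinear, Tukey and orthant median biases in $\RR^d$, and extended the equivalence using the last of these. Their estimator is a random vertex of a rectangle containing the confidence region. They close by suggesting that the necessity of median unbiasedness persists for more general notions defined through cones, including infinite-dimensional ones. Neither equivalence says how accurate the estimator can be.

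We show that in high dimensions it may have to be far less accurate than the region it comes from. In the Gaussian sequence model with noise level $n^{-1/2}$ and Sobolev smoothness $s$, there are honest confidence balls with squared radius of order $n^{-2s/(2s+1)}$. Suppose that $s>1/2$ and that one of the three median biases must stay below a fixed $\delta\in(0,1/2)$. The best squared error is then of order $n^{-(2s-1)/(2s)}$, which is the previous rate with $s$ replaced by $s-1/2$. Our main result identifies the exact constant for the Tukey median bias, on any ellipsoid of large effective dimension and also when $\delta\to0$. An explicit linear estimator attains it. For $s\le1/2$, no $\ell_2$-valued estimator keeps any of the three biases below $1/2$. The suggested extension is therefore false in infinite dimensions, for estimators taking values in the same space as the parameter. For bounded regions in $\RR^d$, we prove that it is true.

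The closest lower bounds concern other constraints. \citet{Low95} determined the trade-off between mean bias and variance for one linear functional. \citet{DSH23a} bound the trade-off between integrated squared bias and integrated variance, and \citet{DSH23b} treat bias and mean absolute deviation for a single function value. A bound on the Tukey median bias is scale-free and applies to all linear functionals simultaneously. \citet{NT23} show, up to small factors, that the Euclidean error of mean unbiased private estimators is governed by an enclosing ellipsoid of least trace. Like their lower bound, our rectilinear bound sums one-dimensional inequalities at a fixed point. These inequalities come from the classical Neyman--Pearson argument for median unbiased estimators \citep{Pf70}. Our Tukey bound uses a Gaussian prior on the ellipsoid, as in \citet{Pin80}, and couples it with a random half-space. Finally, half-space depth is known to degenerate for many infinite-dimensional distributions \citep{DGC11,CC14}. Our counterexamples rest on the same phenomenon, but they have to defeat the distribution of every possible estimator.

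Section~\ref{sec:def} gives the definitions. Section~\ref{sec:sharp} contains the sharp bounds for ellipsoids. Section~\ref{sec:nec} treats necessity in finite and infinite dimensions, and Section~\ref{sec:disc} lists what remains open. The proofs are in the supplement.

\section{Median bias in finite and infinite dimensions}\label{sec:def}
All estimators may be randomized. For an estimator $\wt$ with values in $\RR^d$ or $\ell_2$, the rectilinear and Tukey median biases about $\theta$ are
\begin{align*}
\mb{R}(\wt;\theta)&:=\Big(\frac12-\inf_{j}\min\{\PP(\wt_j\ge\theta_j),\,\PP(\wt_j\le\theta_j)\}\Big)_+,\\
\mb{T}(\wt;\theta)&:=\Big(\frac12-\inf_{\lambda}\PP(\langle\lambda,\wt-\theta\rangle\ge0)\Big)_+.
\end{align*}
The second definition applies in any Banach space, with $\lambda$ ranging over the dual. In $\RR^d$, the orthant median bias is
\[
\mb{O}(\wt;\theta):=\inf_{\zeta}\,2^{d-1}\Big(\frac1{2^d}-\min_{y\in\{-1,1\}^d}\PP(\zeta=y)\Big),
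\]
where $\zeta$ ranges over random vectors in $\{-1,1\}^d$ with $\zeta_j(\wt_j-\theta_j)\ge0$ for all $j$. This restates the general definition of \citet{JK23}, in which mass on the boundary of an orthant may be moved into adjacent orthants. In $\ell_2$, we take the supremum over $d$ of the orthant median bias of the first $d$ coordinates. A coordinate half-space contains $2^{d-1}$ orthants, so
\begin{equation}\label{eq:order}
\mb{R}\le\mb{O}\le\tfrac12,\qquad \mb{R}\le\mb{T}\le\tfrac12.
\end{equation}

Each notion compares the probabilities of certain cones with their values under spherical symmetry. In $\RR^d$ we can make this comparison for all cones together. With $U$ uniform on the unit sphere, define the \emph{cone median bias}
\[
\mb{C}(\wt;\theta):=\frac12\sup_C\Big(1-\frac{\PP(\wt-\theta\in C)}{\PP(U\in C)}\Big)_+,
\]
where $C$ ranges over closed cones with vertex $0$ and $\PP(U\in C)>0$. Restricting $C$ to half-spaces gives the Tukey median bias. Restricting it to orthants gives the orthant median bias, provided $\PP(\wt_j=\theta_j)=0$ for all $j$.

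\section{Optimal accuracy under a median bias constraint}\label{sec:sharp}
Let $j$ range over $\{1,\dots,d\}$ or $\mathbb N$, and let $a_1\ge a_2\ge\dots>0$. We observe
\begin{equation}\label{eq:model}
X_j=\theta_j+\sigma Z_j,\qquad \theta\in\Theta:=\Big\{\theta:\sum_j\theta_j^2/a_j^2\le1\Big\},
\end{equation}
where $Z,Z_1,Z_2,\dots$ are independent standard normal variables, with distribution function $\Phi$ and density $\varphi$. Throughout this section, $\sum_ja_j^2<\infty$.

For $\delta\in[0,1/2)$ and $\beta\in(0,1)$, let $r_{\rm T}(\delta,\beta)$ be the infimum of the radii $r$ for which some estimator satisfies
\begin{equation}\label{eq:radius}
\mb{T}(\wt;\theta)\le\delta\quad\mbox{and}\quad\PP_\theta(\|\wt-\theta\|_2>r)\le\beta\qquad\mbox{for all }\theta\in\Theta.
\end{equation}
Define $r_{\rm R}$ and $r_{\rm O}$ in the same way. We always write $z:=\Phi^{-1}(1/2+\delta)$.

\subsection{Rectilinear and orthant median bias}
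Set
\[
W_z^2:=\sum_j\EE\min\{\sigma^2(|Z|-z)_+^2,\,a_j^2\},\qquad \Lambda^2:=\sum_j\min\{\sigma^2,a_j^2\},\qquad N_{\rm O}:=\frac{\Lambda^2}{\min\{\sigma^2,a_1^2\}}.
\]
The ratio $N_{\rm O}$ is an effective dimension.

\begin{theorem}\label{thm:orth}
In model~\eqref{eq:model} with $\sum_ja_j^2<\infty$, for all $\delta\in[0,1/2)$ and $\beta\in(0,1)$,
\[
W_z^2-4\sqrt\beta\,\Lambda^2\le r_{\rm R}(\delta,\beta)^2\le r_{\rm O}(\delta,\beta)^2\le\bigg[W_0+2\Lambda\Big(\frac{6}{\beta N_{\rm O}}\Big)^{1/4}\bigg]^2.
\]
The upper bound is achieved by clipping each $X_j$ to $[-a_j,a_j]$, which gives zero orthant median bias. Moreover, $W_z^2\ge2\Phi(-z-1)\Lambda^2$ and $W_0^2-2z\Lambda^2\le W_z^2\le W_0^2\le\Lambda^2$.
\end{theorem}

The proof is in Section~\ref{pf:orth}. It follows that $r_{\rm R}\sim r_{\rm O}\sim W_0$ whenever $\delta\to0$, $\beta\to0$ and $\beta N_{\rm O}\to\infty$. The source of the cost is that a coordinate with $a_j\ll\sigma$ can no longer be set to zero. The estimator has to reach both $a_j$ and $-a_j$ with substantial probability. It must do this in every coordinate, although no single $\theta\in\Theta$ is that large in many coordinates.

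\subsection{Tukey median bias}
For $\delta>0$, set
\[
c_j:=\frac{a_j}{a_j+z\sigma},\qquad V^2:=\sigma^2\sum_jc_j^2,\qquad N_{\rm T}:=\frac{\sum_jc_j^2}{c_1^2}.
\]
The next theorem is our main result. Its lower bound applies to all estimators, including nonlinear and randomized ones.

\begin{theorem}\label{thm:tukey}
Consider model~\eqref{eq:model} with $\sum_ja_j^2<\infty$.
\begin{enumerate}
\item For $\delta\in(0,1/2)$ and $\beta\in(0,1)$, the estimator $\wt_j=c_jX_j$ satisfies~\eqref{eq:radius} with
\[
r=V\bigg(1+\frac{z+\sqrt{2\log(1/\beta)}}{\sqrt{N_{\rm T}}}\bigg).
\]
\item For $\varepsilon\in(0,1)$ and $\delta_0\in(0,1/2)$, there is a constant $K$, depending only on $\varepsilon$ and $\delta_0$, such that
\[
r_{\rm T}(\delta,\beta)\ge(1-\varepsilon)V\qquad\mbox{whenever}\quad 0<\delta\le\delta_0,\quad\beta\le1/K,\quad N_{\rm T}\ge K\log(1/\delta).
\]
\end{enumerate}
\end{theorem}

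The proof is in Section~\ref{pf:tukey}. Coordinate half-spaces cannot give this lower bound, since the clipped estimator is exactly unbiased for them, while $V/W_0$ can be arbitrarily large. We instead draw the parameter and the normal of the half-space from one Gaussian vector, with different weights. An estimator of norm noticeably below $V$ then falls in the half-space too rarely.

\paragraph{Example: A Euclidean ball.} Take $a_1=\dots=a_d=\sigma$. Then $\Theta$ itself is a confidence ball of radius $\sigma$ with coverage one. Let $d\to\infty$ and $\beta=1/\log d$. The optimal radius under zero orthant median bias is asymptotic to $\sigma(d\,\EE\min\{Z^2,1\})^{1/2}\approx0.72\,\sigma\sqrt d$. Under a fixed bound $\delta\in(0,1/2)$ on the Tukey median bias, it is asymptotic to $\sigma\sqrt d/(1+z)$. The vertex construction of \citet{JK23} loses a factor $\sqrt d$ here, and no construction can improve on that order.\hfill$\diamond$

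\subsection{Sobolev ellipsoids}
Let $a_j=Mj^{-s}$ for $j\in\mathbb N$, and let $\sigma=n^{-1/2}$. The estimator that keeps the first $k=\lceil n^{1/(2s+1)}\rceil$ observations and sets the other coordinates to zero satisfies
\begin{equation}\label{eq:proj}
\|\wt-\theta\|_2^2\le\frac1n\sum_{j\le k}Z_j^2+M^2k^{-2s}\qquad\mbox{for all }\theta\in\Theta.
\end{equation}
For every $s>0$, this gives honest confidence balls with squared radius $O(n^{-2s/(2s+1)})$ and coverage tending to one.

\begin{corollary}\label{cor:sob}
Fix $s>1/2$, $M>0$ and $\delta_0\in(0,1/2)$. Let $\delta_n\in[0,\delta_0]$, $\beta_n=1/\log n$ and $n\to\infty$.
\begin{enumerate}
\item Both $r_{\rm R}(\delta_n,\beta_n)^2$ and $r_{\rm O}(\delta_n,\beta_n)^2$ are of exact order $n^{-1+1/(2s)}$. If $\delta_n\to0$, both are asymptotic to
\[
\frac{2s}{2s-1}\,\EE|Z|^{2-1/s}\,M^{1/s}\,n^{-1+1/(2s)}.
\]
\item If $\delta_n>0$ for all $n$, then
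\[
r_{\rm T}(\delta_n,\beta_n)^2\sim\Gamma\Big(1+\frac1s\Big)\Gamma\Big(2-\frac1s\Big)\bigg(\frac{M}{\Phi^{-1}(1/2+\delta_n)}\bigg)^{1/s}n^{-1+1/(2s)}.
\]
\end{enumerate}
The lower bounds hold for every sequence $\beta_n\to0$.
\end{corollary}

The proof is in Section~\ref{pf:sob}. Once half a derivative has been given up, the orthant median bias can be made exactly zero at the same rate. Reducing the Tukey median bias to $\delta$ multiplies the squared error by a further factor of order $\delta^{-1/s}$.

\section{Median unbiasedness and valid inference}\label{sec:nec}
\subsection{Necessity for all cones in $\RR^d$}
Every bounded confidence region lies in a ball, so we start from a ball.

\begin{theorem}\label{thm:cone}
Let $d\ge2$, $\gamma\in[0,1)$ and $\kappa>1$. Suppose that the statistics $\widehat c\in\RR^d$ and $\widehat r\in[0,\infty)$ satisfy $\PP(\|\theta-\widehat c\|_2\le\widehat r)\ge1-\gamma$. Let $U$ be uniform on the unit sphere and independent of the data. Then $\wt=\widehat c+\kappa\widehat rU$ satisfies
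\begin{align*}
\mb{C}(\wt;\theta)&\le\frac12-\frac{1-\gamma}2\Big(1-\frac1\kappa\Big)^{d-1},\\
\mb{T}(\wt;\theta)&\le\frac12-(1-\gamma)\,\PP(U_1\ge1/\kappa).
\end{align*}
Both bounds are optimal in the following sense. There is a model with an honest ball of coverage $1-\gamma$ in which every estimator with $\|\wt-\widehat c\|_2\le\kappa\widehat r$ almost surely has worst-case biases at least as large as these bounds.
\end{theorem}

The proof is in Section~\ref{pf:cone}. In fixed dimension, bounded regions with miscoverage $\gamma_n\to0$ thus give estimators with vanishing cone median bias, on taking $\kappa_n\to\infty$. For independent and identically distributed data, \citet[Section 4]{JK23} explain how to pass from a fixed level to $\gamma_n\to0$. When $\gamma=0$, the inflation needed for cone median bias $\delta$ is $\kappa=(1-(1-2\delta)^{1/(d-1)})^{-1}$, or about $(d-1)/(2\delta)$ for small $\delta$. Their bound $\gamma/2$ for orthants cannot be guaranteed for half-spaces by any finite $\kappa$.

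\subsection{Failure of necessity in infinite dimensions}
Say that a model \emph{forces maximal bias} of a given type if the following holds. For every sequence of estimators $\wt_n$ with values in the stated space, there is one parameter value at which $\wt_n$ has bias $1/2$ for every $n$. This rules out even pointwise asymptotic median unbiasedness, whether or not the estimators are consistent.

\begin{theorem}\label{thm:fail}
Fix a miscoverage level $\alpha\in(0,1)$.
\begin{enumerate}
\item Model~\eqref{eq:model}, with $\sigma=n^{-1/2}$ and $\sum_ja_j^2=\infty$, forces maximal rectilinear, orthant and Tukey median bias in $\ell_2$. This includes Sobolev ellipsoids with $0<s\le1/2$, for which~\eqref{eq:proj} gives shrinking honest confidence balls.
\item Let $\theta\in\ell_2$ be an arbitrary probability mass function on $\mathbb N$, observed through $n$ independent draws. There are honest confidence balls of radius $(n\alpha)^{-1/2}$, but the model forces maximal rectilinear, orthant and Tukey median bias in $\ell_2$.
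\item Every infinite-dimensional separable Banach space $\BB$ contains a sequence $x_j\to0$ with the following property. Let $\theta$ be the mean of an arbitrary distribution on $\{x_j:j\ge1\}$, observed through $n$ independent draws. There are honest confidence balls of radius $6\alpha^{-1}\sqrt{(1+\log n)/n}$, but the model forces maximal Tukey median bias in $\BB$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:fail}. The suggestion of \citet{JK23} is informal, and we have read it with the estimator lying in the same space as the parameter and the confidence ball. This matters. In part 1, the raw sequence $X$ has independent symmetric errors, but it is almost surely at infinite distance from $\theta$.

\section{Discussion}\label{sec:disc}
For bounded regions in a fixed dimension, the link between valid inference and median unbiasedness extends from orthants to all closed cones. Its cost in accuracy can grow with the dimension, and in infinite dimensions the link can break. Our lower bounds apply to any notion of median bias that dominates the rectilinear one. A necessary condition for nonparametric confidence balls must therefore allow individual coordinates to be completely biased.

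Several questions remain. We have not found the exact constant for the orthant median bias at a fixed $\delta>0$. Our sharp constants concern high-probability error in the Gaussian model, and we have not treated mean squared error. It would also be interesting to find an analogue of Theorem~\ref{thm:tukey} for general convex parameter sets, where linear estimators need not be optimal.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
{\Large\bf Supplement to ``The Cost of Multivariate Median Unbiasedness in High and Infinite Dimensions''}
\end{center}

\section{Proof of Theorem~\ref{thm:orth}}\label{pf:orth}
The middle inequality follows from~\eqref{eq:order}. Put $p(t):=2\Phi(-z-t/\sigma)$. Integrating tail probabilities gives
\begin{equation}\label{eq:Wz}
W_z^2=\sum_j\int_0^{a_j}2t\,p(t)\,dt.
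\end{equation}

\paragraph{Lower bound.} Suppose that $\wt$ has rectilinear median bias at most $\delta$ on $\Theta$, and that $\PP_0(\|\wt\|_2>r)\le\beta$. For $0<t\le a_j$, the point $te_j$ lies in $\Theta$, so $\PP_{te_j}(\wt_j\ge t)\ge\Phi(-z)$. By the Neyman--Pearson lemma, a test of $0$ against $te_j$ of size $\Phi(u)$ has power at most $\Phi(u+t/\sigma)$. Hence $\PP_0(\wt_j\ge t)\ge\Phi(-z-t/\sigma)$. Adding the corresponding bound from $-te_j$ gives $\PP_0(|\wt_j|\ge t)\ge p(t)$. Therefore
\[
r^2\ge\sum_j\EE_0\big[\wt_j^2\,\mathbf 1\{\|\wt\|_2\le r\}\big]\ge\sum_j\int_0^{a_j}2t\,(p(t)-\beta)_+\,dt.
\]
Now $(p-\beta)_+\ge p-\sqrt{\beta p}$ and $p(t)\le e^{-t^2/(2\sigma^2)}$. Since $\int_0^{a_j}2te^{-t^2/(4\sigma^2)}dt\le\min\{a_j^2,4\sigma^2\}$, the lower bound follows from~\eqref{eq:Wz}.

\paragraph{Upper bound.} Let $\wt_j$ be $X_j$ clipped to $[-a_j,a_j]$. Clipping is monotone and fixes $\theta_j$, so $Z_j(\wt_j-\theta_j)\ge0$. Taking $\zeta_j=\mathrm{sign}(Z_j)$ shows that the orthant median bias is zero. With $Y_j:=\min\{\sigma|Z_j|,a_j\}$,
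\[
|\wt_j-\theta_j|\le\min\{\sigma|Z_j|,\,a_j+|\theta_j|\}\le Y_j(1+|\theta_j|/a_j).
\]
For $\theta\in\Theta$, this gives $\|\wt-\theta\|_2\le\|Y\|_2+\|Y\|_\infty\le\|Y\|_2+\|Y\|_4$. We have $\EE\|Y\|_2^2=W_0^2$ and
\[
\mathrm{Var}(\|Y\|_2^2)\le\EE\|Y\|_4^4\le3\sum_j\min\{\sigma,a_j\}^4\le3\Lambda^4/N_{\rm O}.
\]
Let $u=\Lambda(6/(\beta N_{\rm O}))^{1/4}$. By the inequalities of Chebyshev and Markov, each of the events $\|Y\|_2^2>W_0^2+u^2$ and $\|Y\|_4>u$ has probability at most $\beta/2$. Outside them, $\|\wt-\theta\|_2\le W_0+2u$.

\paragraph{Comparison of $W_z$ and $\Lambda$.} Restricting the expectation to $|Z|\ge z+1$ gives $W_z^2\ge2\Phi(-z-1)\Lambda^2$. The bounds $W_z^2\le W_0^2\le\Lambda^2$ are immediate. Finally, by~\eqref{eq:Wz},
\[
W_0^2-W_z^2\le\sum_j\int_0^{a_j}4tz\,\varphi(t/\sigma)\,dt\le4\varphi(0)z\Lambda^2\le2z\Lambda^2.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:tukey}}\label{pf:tukey}
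Rescale so that $\sigma=1$, and write $N=N_{\rm T}$.

For part 1, let $C=\mathrm{diag}(c_j)$, $\mathbf Z=(Z_j)_j$ and $u_j=\theta_j/a_j$, so that $\|u\|_2\le1$. Since $1-c_j=zc_j/a_j$,
\[
\wt-\theta=C\mathbf Z-zCu.
\]
This vector lies in $\ell_2$ almost surely, because $\sum_jc_j^2<\infty$. For $\lambda\neq0$, the variable $\langle\lambda,\wt-\theta\rangle$ is normal, with standard deviation $\|C\lambda\|_2$ and mean at least $-z\|C\lambda\|_2$. It is thus nonnegative with probability at least $\Phi(-z)=1/2-\delta$. By Gaussian concentration, $\|C\mathbf Z\|_2\le V+c_1\sqrt{2\log(1/\beta)}$ with probability at least $1-\beta$. Part 1 follows because $\|Cu\|_2\le c_1=V/\sqrt N$.

For part 2, put $\eta=\varepsilon/10$ and $z_0=\Phi^{-1}(1/2+\delta_0)$. As $N\ge K\log2$, we may take $K$ large enough that $N\ge4z_0^2/\eta^4$.

\paragraph{Step 1: A random parameter and a random direction.} Choose a finite $k$ with $\sum_{j\le k}c_j^2\ge(1-\eta)^2V^2$. From here on, sums run over $j\le k$. Define
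\[
q_j:=(1-\eta)c_j,\qquad A:=\sum q_j^2,\qquad D:=\sum q_j^2(1-q_j),\qquad b:=\frac{zA}{\sqrt D}.
\]
Since $1-q_j\ge\eta$,
\begin{equation}\label{eq:basic}
\eta A\le D\le A,\qquad b\ge z\sqrt A,\qquad \sqrt A\ge(1-\eta)^2V,\qquad \max_jq_j^2\le2A/N.
\end{equation}
Let $G_1,\dots,G_k$ be independent standard normal variables, independent of the noise. Set
\[
\lambda_j:=\sqrt{1-q_j}\,G_j,\qquad\theta_j:=t_jG_j,\qquad t_j:=\frac{zq_j^2}{\sqrt{D(1-q_j)}},
\]
and $\lambda_j=\theta_j=0$ for $j>k$. Note that $t_j^2\le z^2q_j^4/(\eta^2A)$. Below, $\PP$ is the joint law of $G$, the data and the randomization of the estimator. Under $\PP$, the variables $\xi_j:=X_j/\sqrt{1+t_j^2}$, $j\le k$, are independent and standard normal.

\paragraph{Step 2: Three likely events.} Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the events that
\[
\sum q_j^2(1-q_j)G_j^2,\qquad\sum q_j^2G_j^2,\qquad\sum q_j^3\xi_j^2,
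\]
respectively, lie within $\eta^2A$ of their means $D$, $A$ and $A-D$. For nonnegative weights $h_j$ and $x>0$, Lemma 1 of \citet{LM00} gives
\[
\PP\Big(\Big|\sum h_j(G_j^2-1)\Big|>2\|h\|_2\sqrt x+2\|h\|_\infty x\Big)\le2e^{-x}.
\]
In all three sums $h_j\le q_j^2$, so $\|h\|_\infty\le2A/N$ and $\|h\|_2^2\le2A^2/N$. Taking $x=\eta^4N/32$ shows that each event fails with probability at most
\[
\tau:=2\exp(-\eta^4N/32).
\]
We have $a_j=zc_j/(1-c_j)\ge zq_j/((1-\eta)(1-q_j))$. On $\mathcal E_1$, therefore,
\[
\sum\frac{\theta_j^2}{a_j^2}\le\frac{(1-\eta)^2}{D}\sum q_j^2(1-q_j)G_j^2\le(1-\eta)^2(1+\eta)\le1,
\]
so $\theta\in\Theta$. On $\mathcal E_2$,
\begin{equation}\label{eq:E2}
\langle\lambda,\theta\rangle=\frac z{\sqrt D}\sum q_j^2G_j^2\ge(1-\eta)b,\qquad
\|\theta\|_2^2\le\frac{z^2}{\eta^2A}\cdot\frac{2A}{N}\cdot2A\le\eta^2A.
\end{equation}

\paragraph{Step 3: Consequences of~\eqref{eq:radius}.} Suppose, for a contradiction, that $\wt$ satisfies~\eqref{eq:radius} with $r\le(1-4\eta)\sqrt A$. Define the events
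\[
\mathcal H:=\{\langle\lambda,\wt\rangle\ge(1-\eta)b\},\qquad\mathcal L:=\{\|\wt\|_2>(1-3\eta)\sqrt A\}.
\]
Given $G$, both $\theta$ and $\lambda$ are fixed. Applying~\eqref{eq:radius} conditionally on $G$, on the event $\mathcal E_1\cap\mathcal E_2$, and using~\eqref{eq:E2}, we obtain
\begin{equation}\label{eq:HL}
\PP(\mathcal H)\ge\Phi(-z)-2\tau,\qquad\PP(\mathcal L)\le\beta+2\tau.
\end{equation}

\paragraph{Step 4: Conditioning on the data.} Let $\mathcal F$ be generated by the data and the randomization. It determines $\wt$, $\mathcal E_3$ and $\mathcal L$. Given $\mathcal F$, the $G_j$ are independent and normal, with variances $v_j=1/(1+t_j^2)\le1$ and means $m_j=t_j\sqrt{v_j}\,\xi_j$. Hence $\langle\lambda,\wt\rangle$ is conditionally $N(\mu,w^2)$, where
\[
\mu=\sum\sqrt{1-q_j}\,m_j\wt_j,\qquad w^2=\sum(1-q_j)v_j\wt_j^2.
\]
If $w=0$, then $\mu=0$ and $\PP(\mathcal H\mid\mathcal F)=0$. Otherwise $\PP(\mathcal H\mid\mathcal F)=\Phi((\mu-(1-\eta)b)/w)$. We bound this in two ways on $\mathcal E_3$.

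First, let $Q:=\sum(1-q_j)m_j^2/q_j$. On $\mathcal E_3$,
\[
Q+z^2\le\frac{z^2}D\Big(\sum q_j^3\xi_j^2+D\Big)\le(1+\eta^2)\frac{z^2A}D=(1+\eta^2)\frac{b^2}A.
\]
Two applications of the Cauchy--Schwarz inequality now give
\[
\mu+zw\le\sqrt Q\Big(\sum q_j\wt_j^2\Big)^{1/2}+z\Big(\sum(1-q_j)\wt_j^2\Big)^{1/2}\le\sqrt{Q+z^2}\,\|\wt\|_2\le(1+\eta)\frac{b\,\|\wt\|_2}{\sqrt A}.
\]
On $\mathcal L^c$, the right side is at most $(1-2\eta)b$, and also $zw\le z\sqrt A\le b$. Thus $\mu+(1+\eta)zw\le(1-\eta)b$, which means that
\begin{equation}\label{eq:good}
\PP(\mathcal H\mid\mathcal F)\le\Phi(-(1+\eta)z)\qquad\mbox{on }\mathcal E_3\cap\mathcal L^c.
\end{equation}

Second, the Cauchy--Schwarz inequality gives $\mu\le w(\sum t_j^2\xi_j^2)^{1/2}$ whatever the size of $\wt$. On $\mathcal E_3$ we have $\sum t_j^2\xi_j^2\le z^2(\eta^2A)^{-1}\sum q_j^3\xi_j^2\le2z^2/\eta^2$. Hence
\begin{equation}\label{eq:bad}
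\PP(\mathcal H\mid\mathcal F)\le\Phi(2z/\eta)\qquad\mbox{on }\mathcal E_3.
\end{equation}
This second bound is what allows $\beta$ to be much larger than $\delta$.

\paragraph{Step 5: Conclusion.} The right sides of~\eqref{eq:good} and~\eqref{eq:bad} differ by at most $\min\{1,z/\eta\}$, because $\varphi\le0.4$ and $\eta<0.1$. Taking expectations and using~\eqref{eq:HL},
\[
\Phi(-z)-2\tau\le\PP(\mathcal H)\le\Phi(-(1+\eta)z)+\frac{\beta z}\eta+3\tau.
\]
Now $\Phi(-z)-\Phi(-(1+\eta)z)\ge\eta z\varphi(2z_0)$ and $z\ge\delta$. Dividing by $z$, we get
\[
\eta\,\varphi(2z_0)\le\frac\beta\eta+\frac{5\tau}\delta\le\frac1{K\eta}+10\,\delta^{K\eta^4/32-1}.
\]
Since $\delta<1/2$, this is false once $K$ exceeds a constant depending only on $\eta$ and $z_0$. Therefore
\[
r_{\rm T}(\delta,\beta)\ge(1-4\eta)\sqrt A\ge(1-4\eta)(1-\eta)^2V\ge(1-\varepsilon)V.\tag*{$\square$}
\]

\section{Proof of Corollary~\ref{cor:sob}}\label{pf:sob}
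For a nonnegative, nonincreasing, integrable function $h$ on $(0,\infty)$, the sum $\sum_{j\ge1}h(j)$ differs from $\int_0^\infty h$ by at most $\sup h$. For $y>0$,
\[
\int_0^\infty\min\{y^2,M^2x^{-2s}\}\,dx=\frac{2s}{2s-1}M^{1/s}y^{2-1/s}.
\]
Taking $y=\sigma|Z|$ and averaging shows that $W_0^2$ equals the expression in part 1, up to an error of at most $1/n$. Taking $y=\sigma$ shows that $\Lambda^2\asymp n^{-1+1/(2s)}$ and $N_{\rm O}\asymp n^{1/(2s)}$. Part 1 now follows from Theorem~\ref{thm:orth}.

For part 2, let $z_n=\Phi^{-1}(1/2+\delta_n)$ and $J=(M\sqrt n/z_n)^{1/s}$. Then $J\to\infty$, $c_j=(1+(j/J)^s)^{-1}$, and
\[
nV^2\sim J\int_0^\infty\frac{dx}{(1+x^s)^2}=J\,\Gamma(1+1/s)\,\Gamma(2-1/s).
\]
Since $\delta_n\le\delta_0$, we have $z_n\asymp\delta_n$, and so $N_{\rm T}\asymp J\asymp(\sqrt n/\delta_n)^{1/s}$. Thus $N_{\rm T}/\log(1/\delta_n)\to\infty$ and $N_{\rm T}/\log\log n\to\infty$. Both parts of Theorem~\ref{thm:tukey} apply, the second for every fixed $\varepsilon$. The lower bounds in both theorems use only that $\beta_n\to0$.\qed

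\section{Proof of Theorem~\ref{thm:cone}}\label{pf:cone}
\paragraph{Upper bounds.} Condition on data for which the ball covers $\theta$. If $\widehat r=0$, then $\wt-\theta=0$ lies in every closed cone. Otherwise $\wt-\theta=\widehat r(\kappa U-v)$ for some $v$ with $\|v\|_2\le1$.

The map $x\mapsto(x-v)/\|x-v\|_2$ sends the sphere of radius $\kappa$ onto the unit sphere. It is $(\kappa-1)^{-1}$-Lipschitz there, because $\|x-v\|_2\ge\kappa-1$ and projection onto the ball of radius $\kappa-1$ is $1$-Lipschitz. It therefore multiplies surface measure by at most $(\kappa-1)^{-(d-1)}$. For every closed cone $C$, this gives
\[
\PP(\kappa U-v\in C)\ge(1-1/\kappa)^{d-1}\,\PP(U\in C).
\]
Also, for a unit vector $\lambda$, we have $\PP(\langle\lambda,\kappa U-v\rangle\ge0)\ge\PP(U_1\ge1/\kappa)$. Averaging over the data proves both bounds.

\paragraph{Optimality.} Let $\theta$ range over the unit sphere. Let the only observation be $Y\sim\mathrm{Bernoulli}(1-\gamma)$, whatever the value of $\theta$, and take $\widehat c=0$ and $\widehat r=Y$. An estimator as in the statement has a law that does not depend on $\theta$. It has norm at most $\kappa$, and it equals zero with probability at least $\gamma$.

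For a unit vector $u$ and $\psi\in(0,\pi/2]$, let $C_{u,\psi}$ be the closed circular cone with axis $u$ and half-angle $\psi$. Write $F(\psi):=\PP(U\in C_{u,\psi})$. Suppose that $x-u\in C_{u,\psi}$ and $\rho:=\|x\|_2\le\kappa$. Then $\langle x,u\rangle\ge1$, so $x\ne0$ and the angle $\chi$ between $x$ and $u$ is below $\pi/2$. Membership in the cone gives
\[
(\rho\cos\chi-1)\sin\psi\ge\rho\sin\chi\cos\psi,\qquad\mbox{that is,}\qquad\rho\sin(\psi-\chi)\ge\sin\psi.
\]
Hence $\chi\le\psi':=\psi-\arcsin(\kappa^{-1}\sin\psi)$. Averaging over uniform $u$ yields
\[
\inf_{\|u\|_2=1}\PP(\wt-u\in C_{u,\psi})\le(1-\gamma)F(\psi').
\]
For $\psi=\pi/2$, the cone is a half-space and $F(\psi')=\PP(U_1\ge1/\kappa)$. This proves the claim for the Tukey median bias. As $\psi\to0$, $F(\psi)$ is asymptotic to a constant times $\psi^{d-1}$, so $F(\psi')/F(\psi)\to(1-1/\kappa)^{d-1}$. This proves the claim for the cone median bias.\qed

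\section{Proof of Theorem~\ref{thm:fail}}\label{pf:fail}
All three parts follow from one lemma.

\begin{lemma}\label{lem:escape}
Let $(x_j)$ be a bounded sequence in a separable Banach space $\BB$. Let $g_j\in\BB^*$ satisfy $g_j(x_j)=1$ for all $j$, and $\lim_{j\to\infty}g_i(x_j)=0$ for all $i$. Suppose that there are weights $\omega_j>0$ with $\sum_j\omega_j=\infty$ and
\[
T_\epsilon(y):=\sum_j\omega_j\mathbf 1\{|g_j(y)|\ge\epsilon\}<\infty\qquad\mbox{for all }y\in\BB,\ \epsilon>0.
\]
Then, for every Borel probability measure $\nu$ on $\BB$, there are indices $j_1<j_2<\cdots$ such that the point $\theta=\sum_{k\ge1}2^{-k}x_{j_k}$ satisfies
\[
\lim_{k\to\infty}\pi\{y:g_{j_k}(y-\theta)\ge0\}=0\qquad\mbox{for every probability measure }\pi\ll\nu.
\]
\end{lemma}

\begin{proof}
For a finite measure $\mu$ and $R>0$, we have $\sum_j\omega_j\,\mu\{|g_j|\ge\epsilon,\,T_\epsilon\le R\}\le R\mu(\BB)$. Since $\sum_j\omega_j=\infty$, it follows that $\liminf_j\mu\{|g_j|\ge\epsilon\}\le\mu\{T_\epsilon>R\}$. Letting $R\to\infty$ gives
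\begin{equation}\label{eq:liminf}
\liminf_{j\to\infty}\mu\{|g_j|\ge\epsilon\}=0.
\end{equation}
Put $\epsilon_k=2^{-k-1}$. Choose $j_k>j_{k-1}$ inductively so that
\[
\nu\{|g_{j_k}|\ge\epsilon_k\}<1/k,\qquad|g_{j_k}(x_{j_i})|<\epsilon_k,\qquad|g_{j_i}(x_{j_k})|<\epsilon_i\qquad\mbox{for all }i<k.
\]
The first two conditions hold for infinitely many indices, by~\eqref{eq:liminf} applied to the sum of $\nu$ and unit masses at $x_{j_1},\dots,x_{j_{k-1}}$. The third holds for all large indices.

With these choices, $g_{j_k}(\theta)\ge2^{-k}-\epsilon_k=\epsilon_k$. The half-space $\{y:g_{j_k}(y-\theta)\ge0\}$ therefore has $\nu$-measure less than $1/k$. By absolute continuity, its $\pi$-measure also tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{Part 1.} Take $x_j=a_je_j$, $g_j(y)=y_j/a_j$ and $\omega_j=a_j^2$. Then $T_\epsilon(y)\le\|y\|_2^2/\epsilon^2$. Let $\nu=\sum_n2^{-n}\nu_n$, where $\nu_n$ is the law of $\wt_n$ when the parameter is zero. The point $\theta$ given by Lemma~\ref{lem:escape} lies in $\Theta$. Because $\theta\in\ell_2$, the law of the data under $\theta$ is absolutely continuous with respect to its law under zero. So, for each $n$, the law of $\wt_n$ under $\theta$ is absolutely continuous with respect to $\nu$. The half-spaces in the lemma are coordinate half-spaces, so the rectilinear median bias is $1/2$. By~\eqref{eq:order}, so are the other two.

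\emph{Part 2.} The empirical mass function has mean squared error at most $1/n$, and Markov's inequality gives the confidence ball. There are only countably many pairs consisting of a sample size and a sample. Let $\nu$ be a mixture, with positive weights, of the conditional laws of the estimator given these pairs. Then the law of every $\wt_n$, under every distribution in the model, is absolutely continuous with respect to $\nu$. Apply the lemma with $x_j=e_j$, $g_j(y)=y_j$ and $\omega_j=1$. The resulting $\theta$ is a probability mass function, and we conclude as in part 1.

\emph{Part 3.} The theorem of \citet{DR50} states that, in any infinite-dimensional Banach space, every positive square-summable sequence is the sequence of norms of an unconditionally convergent series. Applied in $\BB^*$, it gives functionals $f_j$ with
\[
\|f_j\|=\frac1{\sqrt j\log(j+1)}\qquad\mbox{and}\qquad\sum_j|f_j(y)|<\infty\quad\mbox{for all }y\in\BB.
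\]
Put $\omega_j=1/(j\log(j+1))$ and $g_j=f_j/\omega_j$. Then $\sum_j\omega_j=\infty$, $\|g_j\|=\sqrt j$ and $T_\epsilon(y)\le\epsilon^{-1}\sum_j|f_j(y)|<\infty$. Choose distinct points $x_j$ with $g_j(x_j)=1$ and $\|x_j\|\le2/\sqrt j$. The sample space is again countable, so define $\nu$ as in part 2. By the lemma, every $\wt_n$ has Tukey median bias $1/2$ under the distribution that puts mass $2^{-k}$ at $x_{j_k}$.

It remains to construct the confidence ball. Let $p_j$ and $\widehat p_j$ be the true and empirical masses of $x_j$. We have $\EE|\widehat p_j-p_j|\le\min\{\sqrt{p_j/n},\,2p_j\}$. By the Cauchy--Schwarz inequality, the sample mean satisfies
\[
\EE\|\bar X_n-\theta\|\le\sum_{j\le n}\frac2{\sqrt j}\sqrt{\frac{p_j}n}+\sum_{j>n}\frac{4p_j}{\sqrt j}\le\frac{2\sqrt{1+\log n}+4}{\sqrt n}\le6\sqrt{\frac{1+\log n}n}.
\]
Markov's inequality gives the stated radius.
\end{proof}

\end{document}
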